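# On the Cost of Negative Pairs in Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Li (2023) proved, in a $d$-dimensional linear model of CLIP, that positive pairs align the two representations and negative pairs balance them. Their proof treats gradient flow and passes to stochastic gradient descent with an unspecified polynomial number of samples. We show how far this polynomial can be lowered. For every constant condition number above one, there are data on which their algorithm needs $d^{3-o(1)}$ negative pairs to align and balance. This holds under every adaptive schedule of batch sizes, small step sizes and temperatures in their range. The exponent $3$ is attained on the same data, whereas alignment alone has exponent $1$. We also show that the role of negative pairs can be reversed. On data of constant condition number, small-batch contrastive training drives the stable rank below an arbitrarily small power of $d$, while the same training without negative pairs keeps it nearly linear in $d$.

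## 1 Introduction

A model that matches pictures with captions learns from two kinds of evidence. A correct caption shows what the two modalities share. A wrong caption shows what the model must not confuse. CLIP (Radford et al., 2021) uses both kinds, and it compares each image with tens of thousands of wrong captions.

Ren and Li (2023) explained what the wrong captions are for. On anisotropic data, positive pairs align the two encoders but also amplify the strongest features. Negative pairs undo this amplification, and after polynomially many samples all features have about the same weight.

That explanation concerns the *expected* gradient of a negative pair, while the algorithm sees a sampled one. How many negative pairs does balancing take? What do they do when there are too few of them?

We answer both questions in the model of Ren and Li. Our contributions are the following.

1. We prove that balancing takes $d^{3-o(1)}$ negative pairs, $d^{2-o(1)}$ samples and $d^{1-o(1)}$ steps. Below this budget, the top eigenvalue of an aligned representation is asymptotically at least the one left by gradient flow with no negative pairs.
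2. We give one schedule that attains all three exponents on the same data.
3. We construct data on which negative pairs cause dimensional collapse. Their sampling noise keeps misaligning the encoders, and each realignment amplifies the strongest feature again.

## 2 Related Works

**Multimodal learning.** Nakada et al. (2023), Chen et al. (2024) and Gui et al. (2025) give guarantees for minimizers and near-minimizers of multimodal contrastive losses. Chen et al. (2026) derive scaling laws for the risk of gradient descent in a bilinear contrastive model. Our question concerns the spectrum that online SGD produces in two normalized encoders.

**Noise and collapse.** Jing et al. (2022) trace dimensional collapse to strong augmentation and to depth, neither of which is present here. Yuan et al. (2022) and Cho et al. (2023) study the gap between minibatch and full-batch contrastive objectives. Meng and Wang (2024) derive a high-dimensional limit of online SGD for a one-neuron model, in which gradient noise limits feature recovery. Chen et al. (2023) show that SGD noise can attract networks to simpler subnetworks.

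Two ideas in our lower bound come from earlier work. Gradient steps on a scale-invariant loss inflate the weights and slow down training (Arora et al., 2019; see Draganov et al., 2025, for contrastive losses). Comparing a weak drift with the accumulated gradient variance gives sample lower bounds for online SGD (Ben Arous et al., 2021).

**Comparison with Ren and Li (2023).** The model, the balance score and the spectrum with one large entry are theirs. So is the observation that imbalance grows with accumulated misalignment (their Lemma 5.2). They make the sampling error negligible by taking enough samples. We follow the algorithm when this error is large enough to inflate the weights polynomially. We know of no earlier lower bound on the number of negative pairs needed for balance.

## 3 Problem Setup

Let $z\in\{\pm1\}^r$ and $\xi_A,\xi_B\in\{\pm1\}^{d-r}$ be independent and uniform. Put $a=(z,\xi_A)$ and $b=(z,\xi_B)$. The two views are $x_A=Aa/\sqrt d$ and $x_B=Bb/\sqrt d$, where $A,B\in\mathbb R^{d\times d}$ contain both the signal and the noise columns. We take
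$$A^\top A=B^\top B=\Sigma:=\operatorname{diag}(\chi,1,\dots,1),\qquad r\in\{d,d/2\},\qquad 1\le\chi\le\log_2d.$$
These data satisfy the assumptions of Ren and Li whenever $\chi$ is at most a small multiple of $\log d$.

The weights $W_A,W_B\in\mathbb R^{d\times m}$, with $m\ge d$, start with independent $\mathcal N(0,1/m)$ entries. Put $U=A^\top W_A$ and $V=B^\top W_B$. The representations are $f_A=U^\top a/\|U\|_F$ and $f_B=V^\top b/\|V\|_F$.

A batch of size $N$ consists of $2N$ independent copies $(a_i^\pm,b_i^\pm)$ of $(a,b)$. Ren and Li do not specify how a batch is normalized, so we allow any fixed convex combination
$$R_A=\omega_0I+\omega_+C_A^++\omega_-C_A^-,\qquad C_A^\pm=\frac1N\sum_ia_i^\pm a_i^{\pm\top},$$
and likewise for $B$. The choice $\omega_0=1$ is population normalization. We call $\omega_+=1$ *batch normalization*. The score of a pair is
$$\ell(a,b)=\frac{a^\top UV^\top b}{\sqrt{\operatorname{tr}(U^\top R_AU)\operatorname{tr}(V^\top R_BV)}}.$$
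Write $\ell_i=\ell(a_i^+,b_i^+)$, $\ell_{ij}=\ell(a_i^+,b_j^-)$ and $\ell'_{ij}=\ell(a_j^-,b_i^+)$. For a constant $K>0$, the contrastive loss is
$$\mathcal L=\frac1N\sum_i\Big[\log\Big(1+\frac KN\sum_je^{\tau^2(\ell_{ij}-\ell_i)}\Big)+\log\Big(1+\frac KN\sum_je^{\tau^2(\ell'_{ij}-\ell_i)}\Big)\Big].$$
It uses $2N^2$ negative pairs. The non-contrastive loss is $-\frac1N\sum_i\ell_i$, with $\tau=1$.

**Algorithm 3.1.** At step $t$, choose one of the two losses, an inverse temperature $\tau_t\in(0,1]$, a step size $\eta_t\ge0$ and a batch size $N_t$. These choices may depend on the whole past. Draw a fresh batch, and subtract $\eta_t\tau_t^{-2}$ times the gradient from $(W_A,W_B)$.

Fix $\epsilon\in(0,1/2)$ and put $\theta=d^{-\epsilon}$. A schedule is *admissible* if
$$N_t\le d^{1/\epsilon}\qquad\text{and}\qquad\eta_t\le\theta\min(N_t,d)$$
for all $t$. At initialization, a step of size about $\min(N,d)$ can change the weights by an amount comparable to their operator norm. The schedules of Ren and Li have $\eta=1/\operatorname{poly}(d)$, so they are admissible for all small $\epsilon$.

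All limits are as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. The notation $\tilde O$ hides powers of $\log d$, and hence of $\chi$. For matrices, $\|\cdot\|$ is the operator norm.

## 4 Main Results

**Definition 4.1 (Alignment).** The correlation is $c=\mathbb E\langle f_A,f_B\rangle$, taken over a positive pair.

**Definition 4.2 (Balance).** For each encoder let $\Sigma_f=\mathbb Eff^\top$, which has trace one. Let $w$ be the larger of the two values of $\|\Sigma_f\|$. The balance score $\Gamma$ is the smaller of the two stable ranks $\|\Sigma_f\|_F^2/\|\Sigma_f\|^2$.

We always have $1/(dw^2)\le\Gamma\le1/w$. The goal of Ren and Li is $\Gamma\approx r$. Their alignment score tends to one if $c\to1$ and $w\to0$, since the squared distances of positive and negative pairs then converge in probability to $0$ and $2$.

Define $\operatorname{cost}_t=\sum_{s<t}\min(N_s,d)^2$. It is at most each of $\sum_sN_s^2$, $\;d\sum_sN_s$ and $d^2t$.

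**Theorem 4.3 (Lower bound).** Let $r=d$ and $\chi\le(1-\epsilon)\log_2d$. Take any normalization and any admissible schedule. With high probability, every $t$ with $\operatorname{cost}_t\le d^{3-\epsilon}4^{-\chi}$ satisfies $c_t\ge-o(1/\chi)$ and
$$w_t\ge(1-o(1))\frac{\chi(1+c_t)^\chi}{2d},\qquad\text{hence}\qquad\Gamma_t\le(1+o(1))\frac{2d}{\chi(1+c_t)^\chi}.$$

For constant $\chi>1$, reaching $c\approx1$ and $\Gamma\approx d$ therefore takes $d^{3-o(1)}$ negative pairs, $d^{2-o(1)}$ samples and $d^{1-o(1)}$ steps. With batch size $N\le d$, it takes $d^{3-o(1)}/N$ samples.

This is a limitation of the algorithm. When $r=d$, a sample of $O(d)$ positive pairs determines the map $x_A\mapsto x_B$ and whitens $x_A$ to any fixed accuracy.

**Theorem 4.4 (Matching upper bound).** Let $r=d$, let $\chi$ be constant, and let $m/d\to\infty$. Use the contrastive loss with batch normalization, $\tau=1$, $N=\lceil d^{1+\epsilon}\rceil$ and $\eta=d^{1-\epsilon}$. For every $\delta>0$ there is a constant $C_\delta$ such that, after $\lceil C_\delta d^{1+\epsilon}\rceil$ steps, $c=1-o(1)$ and $\Gamma\ge(1-\delta)d$ with high probability.

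This run uses $O(d^{3+3\epsilon})$ negative pairs and $O(d^{2+2\epsilon})$ samples.

**Theorem 4.5 (Negative pairs can cause collapse).** Fix $\kappa>0$ with $\kappa+2\epsilon<1$. Let $r=d/2$, and let $\chi$ be the constant $200(1-\kappa-\epsilon)/\epsilon$. Use batch normalization and any admissible time-independent $\eta,N$ with $\eta/N^2=d^{-\kappa}$. After $t_1=\lceil d^{1+\epsilon/50}N^2/\eta^2\rceil$ steps, the following hold with high probability.

(a) **Non-contrastive loss.** $c=1-o(1)$ and $\Gamma\ge d^{1-\epsilon}$.

(b) **Contrastive loss, with any temperature schedule.** $c=1-o(1)$ and $\Gamma\le d^{\kappa+2\epsilon}$.

For example, take $\kappa=\epsilon<1/4$, $N=1$ and $\eta=d^{-\epsilon}$. Adding the negative pairs lowers the stable rank from at least $d^{1-\epsilon}$ to at most $d^{3\epsilon}$. This is consistent with the theorem of Ren and Li, which takes $\eta/N^2$ to be a sufficiently small inverse polynomial.

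## 5 Training Dynamics and Proof Outline

### 5.1 The training dynamics

Stack $U$ and $V$ into $Z\in\mathbb R^{2d\times m}$. We write $\Sigma$ also for $\operatorname{diag}(\Sigma,\Sigma)$, and $\Pi$ for the projection onto the first $r$ coordinates. Put
$$\gamma=\frac{\|W_B\|_F}{\|W_A\|_F},\qquad I_\gamma=\operatorname{diag}(\gamma I,\gamma^{-1}I),\qquad P=\tfrac12[\Pi,\ \gamma\Pi],\qquad S=PZ.$$
Thus $S$ is the aligned part of the two encoders.

Let $\beta=2K/(K+e^{\tau^2c})$ for the contrastive loss, and $\beta=1$ otherwise. The effective step size is $h=\beta\eta/(\|U\|_F\|V\|_F)$. Put $\mu=h(1-c)\ge0$. Writing $\Delta$ for the change in one step, we will show that
$$\Delta Z=TZ,\qquad T=\Sigma(\mu I_\gamma-hL+hX)+F.\tag{1}$$

The matrix $L=\frac1N\sum_i\zeta_i\zeta_i^\top$, with $\zeta_i=(\gamma^{1/2}a_i^+,-\gamma^{-1/2}b_i^+)$, damps misalignment. The noise is
$$X=\begin{pmatrix}\gamma X_A&-Y\\-Y^\top&\gamma^{-1}X_B\end{pmatrix},\qquad X_A=(1-c\omega_+)(C_A^+-I)-c\omega_-(C_A^--I),$$
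with $X_B$ defined likewise. For the contrastive loss, $Y=\frac12(\bar a^+\bar b^{-\top}+\bar a^-\bar b^{+\top})$, where bars denote batch means. For the non-contrastive loss, $Y=0$. The remainder $F$ contains the entire balancing force, and its mean has norm only $\tilde O(hw)$.

The noise added in one step is $q=h^2\nu$, where $\nu=\nu_1+\nu_2$ and
$$\nu_1=\frac dN\big[(1-c\omega_+)^2+c^2\omega_-^2\big],\qquad\nu_2=\frac d{2N^2}.$$
For the non-contrastive loss we set $\nu_2=0$. In the lower bound, non-contrastive steps use no negative pairs, and we account for them as follows.

**Convention.** Theorem 4.3 and its consequences concern schedules that use the contrastive loss at every step, with $\tau_t$ arbitrarily small if desired. This includes both stages of the contrastive algorithm of Ren and Li. The non-contrastive loss is used only in Theorem 4.5(a).

We track the total time, misalignment and noise,
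$$H_t=\sum_{s<t}h_s,\qquad M_t=\sum_{s<t}\mu_s,\qquad Q_t=\sum_{s<t}q_s.$$
The rest of this section is an outline, and the appendices give the proofs. As long as $\sum hw$ is small, we show that
$$\|W_A\|_F^2\approx de^Q,\qquad\|S\|_F^2\approx\tfrac r2e^{2M+(r/d)Q},\tag{2}$$
and that misalignment amplifies the energy of the first feature by $e^{2\chi M}$.

### 5.2 Why balancing is slow

For $r=d$, the relations (2) force $e^{2M}\approx2$ once the encoders are aligned. This gives $w\approx\chi2^{\chi-1}/d$, the value left by non-contrastive gradient flow at infinite width. Later noise does not reduce it. For constant $\chi$, the balancing force needs time $H\approx d$ to act.

Noise inflates the weights and so shrinks $h$, which keeps $Q=O(\log d)$. Cauchy–Schwarz then gives
$$H^2\le Q\sum_s\nu_s^{-1}=\tilde O\Big(\sum_sN_s^2/d\Big).$$
Hence time $d$ costs about $d^3$ pairs. The main technical step is to bound $\|Z\|$ with the exact coefficient of $Q$, since any loss in that coefficient costs a power of $d$.

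### 5.3 Why negative pairs can cause collapse

For $r=d/2$, half of the noise lands on coordinates that the modalities do not share. The positive pairs keep removing it, and (2) now forces $2M=Q/2+O(1)$. The share of the first feature then grows by at least $e^{2\chi M-Q}\approx e^{(\chi/2-1)Q}$. Under batch normalization, $\nu_1$ vanishes as $c\to1$. So only the negative pairs can make $Q$ large.

## 6 Conclusion and Discussion

In the model of Ren and Li, the balancing effect of a negative pair is much smaller than its noise. As a result, balancing has cubic cost, and undersampled negative pairs can amplify the imbalance they are meant to remove.

Our upper bound covers the family used in the lower bound, and we have not proved it for general spectra. Theorem 4.5 describes a specified time and does not say that the collapse is permanent. Inverse temperatures that grow with $d$, weight decay and centering of the embeddings lie outside Algorithm 3.1. Centering is a natural candidate for beating the cubic bound, because $Y$ is built from batch means.

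## References

- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. GAFA, 2024.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- Z. Chen, Y. Deng, Y. Li, Q. Gu. Understanding transferable representation learning and zero-shot transfer in CLIP. ICLR, 2024.
- Z. Chen, Z. Zhou, D.-X. Zhou. Compute allocation in bilinear contrastive representation learning via scaling laws. arXiv:2606.26617, 2026.
- J. Cho et al. Mini-batch optimization of contrastive loss. arXiv:2307.05906, 2023.
- A. Draganov et al. On the importance of embedding norms in self-supervised learning. ICML, 2025.
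- Y. Gui, C. Ma, Z. Ma. Multi-modal contrastive learning adapts to intrinsic dimensions of shared latent variables. arXiv:2505.12473, 2025.
- L. Jing, P. Vincent, Y. LeCun, Y. Tian. Understanding dimensional collapse in contrastive self-supervised learning. ICLR, 2022.
- L. Meng, C. Wang. Training dynamics of nonlinear contrastive learning model in the high dimensional limit. arXiv:2406.06909, 2024.
- R. Nakada et al. Understanding multimodal contrastive learning and incorporating unpaired data. AISTATS, 2023.
- A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.
- Y. Ren, Y. Li. On the importance of contrastive loss in multimodal learning. arXiv:2304.03717, 2023.
- J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Z. Yuan et al. Provable stochastic optimization for global contrastive learning: small batch does not harm performance. ICML, 2022.

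## A Gradient Calculation

We use three standard facts. The first two are Theorems 6.2.1 and 4.6.1 of Vershynin (2018), and the third is from Tropp (2011).

- **(F1)** For a uniform sign vector $\mathbf s$, $\;\Pr(|\mathbf s^\top O\mathbf s-\operatorname{tr}O|>u)\le2\exp(-\Omega(\min\{u^2/\|O\|_F^2,\,u/\|O\|\}))$.
- **(F2)** If $O\in\mathbb R^{d\times N}$ has independent sign or standard Gaussian entries, then $\|OO^\top/N-I\|\le C(\sqrt{d/N}+d/N)$ with probability at least $1-2e^{-d}$.
- **(F3)** Suppose a $d_1\times d_2$ matrix martingale starts at zero, has increments of norm at most $b$, and has both predictable quadratic variations of norm at most $v$. Its norm ever exceeds $u$ with probability at most $(d_1+d_2)\exp(-u^2/(2v+2bu/3))$.

From now on, $\mathbb E$ is the expectation over the current batch, given the past. The lemmas of Appendices A and B.1 cover both losses unless stated otherwise.

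**Lemma A.1 (One step).** Suppose $w\le\theta^{1/4}$, $\gamma\in[1/2,2]$ and $\|W_A\|_F^2,\|W_B\|_F^2\ge d/2$. There is an event $\mathcal G$ of probability $1-d^{-\omega(1)}$ such that, if the step is skipped outside $\mathcal G$, then (1) holds with the following bounds.

(a) $h(1+d/N)=O(\theta)$, $\;q=O(\theta h)$ and $\|T\|=\tilde O(\theta)$.

(b) $\|\mathbb EF\|=\tilde O(hw)$ and $\|\mathbb E(F^\top F+FF^\top)\|=\tilde O(\theta hw)$. On $\mathcal G$, $\|F\|=\tilde O(\theta\sqrt w)$.

(c) $PL=0$. The matrix $\bar L=\mathbb EL\succeq0$ commutes with $\Sigma$, and $\langle Z,\bar LZ\rangle=O(1-c+w)\|Z\|_F^2$. For $T'=T-h\Sigma X$,
$$\mathbb E(T'^\top T'+T'T'^\top)\preceq\tilde O(\theta)\big(h\bar L+(\mu+hw)I\big).$$

(d) $\mathbb EX=0$, and $\mathbb E(x^\top Xx')^2=O(\nu/d)$ for unit vectors $x,x'$. The matrix $Y$ is uncorrelated with $X_A$ and $X_B$. Moreover,
$$\mathbb EX_A^2=\mathbb EX_B^2=\nu_1(1-1/d)I,\qquad\mathbb EYY^\top=\mathbb EY^\top Y=\nu_2(I+\Pi/d).$$

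The next lemma is needed only for Theorem 4.4. We write $\operatorname{off}$ for the off-diagonal part of a matrix.

**Lemma A.2 (The balancing force).** Suppose in addition that the loss is contrastive, $r=d$, $\omega_+=\tau=1$, $N\ge d$ and $w=O(1/d)$. Put
$$\Psi=\frac{UV^\top}{\|U\|_F\|V\|_F},\qquad\mathcal K=-\Psi-(1-\beta/2)\operatorname{off}(\Psi+\Psi^\top).$$
Then
$$\mathbb EF=h\Sigma\Big[J_1+\begin{pmatrix}0&\mathcal K\\\mathcal K^\top&0\end{pmatrix}\Big]+o(h/d),$$
where each $d\times d$ block of $J_1$ is an $O(1/d)$ multiple of the identity.

### Omitted proofs of this section

**Proof of Lemma A.1.** Define $\Psi$ as above. Put $\gamma'=\|V\|_F/\|U\|_F$ and $\rho_A=\operatorname{tr}(U^\top R_AU)/\|U\|_F^2$, and define $\rho_B$ likewise. Since $\|W_A\|_F^2=\operatorname{tr}(U^\top\Sigma^{-1}U)$ and $\Sigma$ differs from $I$ in one entry,
$$\|U\|_F^2=(1+O(w))\|W_A\|_F^2,\qquad\|V\|_F^2=(1+O(w))\|W_B\|_F^2,\qquad\gamma'=(1+O(w))\gamma.\tag{3}$$
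Also $h\le4\eta/d$ and $\nu=O(d/N)$, which give the first two claims of (a).

*The gradient.* Let $p_{ij}=Ke^{\tau^2\ell_{ij}}/(e^{\tau^2\ell_i}+\frac KN\sum_ke^{\tau^2\ell_{ik}})$, and define $p'_{ij}$ from $\ell'$ in the same way. Put
$$G=\frac1{N^2}\sum_{i,j}\big[p_{ij}a_i^+(b_i^+-b_j^-)^\top+p'_{ij}(a_i^+-a_j^-)b_i^{+\top}\big].$$
For the non-contrastive loss, put $G=\frac1N\sum_ia_i^+b_i^{+\top}$. The chain rule gives $\Delta Z=h\Sigma JZ$, with
$$J=\frac1{\beta\sqrt{\rho_A\rho_B}}\begin{pmatrix}-\langle G,\Psi\rangle\gamma'R_A/\rho_A&G\\G^\top&-\langle G,\Psi\rangle R_B/(\gamma'\rho_B)\end{pmatrix}.$$

*The good event.* Call the following numbers *statistics*: $a^\top\Psi b$ for each pair in the loss, and $\|U^\top a_i^\pm\|^2/\|U\|_F^2$ and $\|V^\top b_i^\pm\|^2/\|V\|_F^2$. Their means are $c$ for positive pairs, $0$ for negative pairs and $1$ for norms. Each is a quadratic form in the signs of the batch, with operator norm at most $w$ and Frobenius norm at most $\sqrt w$.

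Embed the $a$'s in the first half of $\mathbb R^{2d}$ and the $b$'s in the second. Let $\Upsilon$ have these $4N$ vectors as columns. Let $\mathcal G$ be the event that $\|\Upsilon\|^2\le C(d+N)$ and every statistic is within $\delta_0=\sqrt w\log^2d$ of its mean. By (F1), (F2) and a union bound, $\Pr(\mathcal G)=1-d^{-\omega(1)}$.

*The coefficients.* The matrix $J$ is a sum of boundedly many averages $N^{-2}\sum_{ij}\phi_{ij}vv'^\top$, with $v,v'\in\{a_i^+,b_i^+,a_j^-,b_j^-\}$, plus a coefficient times $I$ in each diagonal block. Every coefficient is a function of the statistics. It is built from boundedly many layers of averages, products, exponentials and negative powers of quantities bounded below. Hence, within $\ell_\infty$-distance $1/2$ of the means, the absolute values of its partial derivatives of order at most three sum to $O(1)$.

Replace the statistics by their means and $\gamma'$ by $\gamma$. Then $p_{ij}=p'_{ij}=\beta/2$, $\rho_A=\rho_B=1$ and $\langle G,\Psi\rangle=\beta c$. So $J$ becomes
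$$J_0=\begin{pmatrix}-c\gamma R_A&\frac1N\sum_ia_i^+b_i^{+\top}-Y\\ \frac1N\sum_ib_i^+a_i^{+\top}-Y^\top&-cR_B/\gamma\end{pmatrix}=(1-c)I_\gamma-L+X.$$
Thus (1) holds with $F=h\Sigma E$, where $E=\mathbf 1_{\mathcal G}J-J_0$. Outside $\mathcal G$, both $E$ and the Taylor polynomials used below are polynomially bounded. That event therefore contributes only $d^{-\omega(1)}$ to our expectations, while $w\ge1/d$.

*The remainder.* On $\mathcal G$ we have $E=\Upsilon E_0\Upsilon^\top+E_1$ with $\|E_1\|=O(\delta_0)$. The absolute row and column sums of $E_0$ are $O(\delta_0/N)$, so $\|E_0\|=O(\delta_0/N)$. This gives $\|E\|=O(\delta_0(1+d/N))$. The same factorization gives $\|J\|=O(1+d/N)$, which completes (a). Since $\mathbb E\|\Upsilon^\top x\|^2=2N\|x\|^2$, we also get $\|\mathbb EE^2\|=O(\delta_0^2(1+d/N))$.

To bound $x^\top(\mathbb EE)x'$ for unit $x,x'$, expand each coefficient to first order. Its remainder is $O(\delta_0^2+w)$, and $\mathbb E|x^\top v||x'^\top v'|\le1$. For the linear part, write a centered statistic as $\mathbf s^\top O\mathbf s$, where $O$ is symmetric with zero diagonal and $\|O\|\le2w$. For all vectors $y,y'$,
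$$\mathbb E\big[(\mathbf s^\top O\mathbf s)(y^\top\mathbf s)(y'^\top\mathbf s)\big]=2y^\top Oy'.\tag{4}$$
So the linear part contributes $O(w)$, and $\|\mathbb EE\|=\tilde O(w)$. With (a), this proves (b).

For (c), we have $P\zeta_i=0$ because $\Pi a_i^+=\Pi b_i^+$. Also
$$\bar L=\begin{pmatrix}\gamma I&-\Pi\\-\Pi&\gamma^{-1}I\end{pmatrix},\qquad\mathbb EL^2=\frac{\|\zeta_1\|^2}N\bar L+\frac{N-1}N\bar L^2\preceq O(1+d/N)\bar L.$$
By (3), $\langle Z,\bar LZ\rangle=\|U\|_F\|V\|_F(2-2c+O(w))$. The bound on $T'$ follows from these identities, (b) and $\mu^2=O(\theta\mu)$.

For (d), negating all the samples $(a_j^-,b_j^-)$ changes the sign of $Y$ and fixes $X_A,X_B$. The moments follow from independence and the identities $\mathbb E(aa^\top-I)^2=(d-1)I$, $\;\mathbb E\bar a\bar a^\top=I/N$ and $\mathbb E\bar a\bar b^\top=\Pi/N$. The bilinear bound also uses $\operatorname{Var}(x^\top aa^\top x')\le2$. ∎

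**Proof of Lemma A.2.** Expand the coefficients to second order. The remainder is $\tilde O(w^{3/2})=o(1/d)$.

*Linear terms.* A statistic is correlated with the matrix $vv'^\top$ of index $(i,j)$ only if it involves no other sample. There are $O(1)$ such statistics. By (4), derivatives of size $O(1/N)$ therefore contribute $O(w/N)$.

The only larger derivatives are those of $p_{ij}/\beta$ and $p'_{ij}/\beta$ in their own two scores. They equal $\frac12+O(1/N)$ for the negative pair and $-\frac12(1-\beta/2)$ for the positive pair. For independent sign vectors $a,a'$,
$$\mathbb E[(a^\top\Psi a')aa'^\top]=\Psi,\qquad\mathbb E[(a^\top\Psi a-c)aa^\top]=\operatorname{off}(\Psi+\Psi^\top).$$
So each half of $G$ contributes $\mathcal K/2$.

*Quadratic terms.* A product $(\mathbf s^\top O\mathbf s)(\mathbf s^\top O'\mathbf s)$ of centered statistics has three Fourier components. The constant one is $2\langle O,O'\rangle=O(w)$. The one of degree two is $4\mathbf s^\top\operatorname{off}(OO')\mathbf s$, which contributes $O(w^2)$ by (4). The one of degree four is orthogonal to $vv'^\top$.

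When $r=d$, the blocks of $\mathbb Evv'^\top$ are multiples of $I$. Hence the constant components, together with the change from $\gamma$ to $\gamma'$, give $J_1$. ∎

## B Training Before the Balancing Force Acts

### B.1 Estimations for the dynamics

The loss is invariant under rescaling either encoder, so each gradient is orthogonal to its weight matrix. Therefore
$$\Delta\|W_A\|_F^2=\|\Delta W_A\|_F^2\ge0,\tag{5}$$
and likewise for $B$. By Gaussian concentration and (F2), the initialization satisfies, with high probability,
$$\|W_A\|_F^2,\|W_B\|_F^2=d+\tilde O(1),\qquad\|S_0\|_F^2=\tfrac r2+\tilde O(1),$$
$$\|Z_0\|^2=O(\chi),\qquad\|S_0^\top e_1\|^2=(1+o(1))\tfrac\chi2.$$
We condition on this event. Let $t_*$ be the smaller of $d^3$ and the first time at which one of the following fails:
$$|\log\gamma_t|\le\theta^{1/10},\qquad M_t+Q_t\le\log^2d,\qquad\|S_t\|_F^2\ge\|Z_t\|_F^2/20,\tag{R1}$$
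$$w_t+\sum_{s<t}h_sw_s\le\theta^{1/4}.\tag{R2}$$

Before $t_*$, we skip steps as in Lemma A.1. With high probability no step is skipped, so it suffices to analyze this modified process. By Lemma A.1(a), the conditions still hold up to a factor of two at $t_*$.

Define two error rates,
$$\mathcal E=hw+\theta^{1/2}(\mu+q),\qquad\mathcal E'=hw+\theta^{1/10}(\mu+q).$$
Their sums before $t_*$ are $\tilde O(\theta^{1/4})$ and $\tilde O(\theta^{1/10})$.

Call a sequence of increments $\xi$ an *$\mathcal E$-error* if $|\mathbb E\xi|+\mathbb E\xi^2=\tilde O(\mathcal E)$ at each step, and define $\mathcal E'$-errors likewise. By Doob's inequality, with high probability all partial sums of an $\mathcal E$-error are $\tilde O(\theta^{1/8})$. Those of an $\mathcal E'$-error are at most
$$\iota:=\theta^{1/20}\log^Cd,$$
for a large constant $C$. Multiplying the increments by predictable weights of size at most $b$ multiplies these bounds by $b$. If the weights obey this bound only with high probability, we truncate them at $b$.

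Each lemma below holds with high probability, simultaneously for all $t\le t_*$.

**Lemma B.1 (Total norm).** We have $|\log\gamma_t|=\tilde O(\theta^{1/8})$. Both $\|U_t\|_F^2$ and $\|V_t\|_F^2$ equal $de^{Q_t}(1+\tilde O(\theta^{1/8}))$. Moreover, $Q_t=O(\log d)$.

**Lemma B.2 (Operator norm).** We have $\|Z_t\|^2\le\tilde O(\theta^{-1/100})e^{2\chi M_t+Q_t}$. Hence $w_t\le\tilde O(\theta^{-1/100})e^{2\chi M_t}/d$.

**Lemma B.3 (The aligned part).** Put $u_t=\log\frac r{2d}+2M_t-(1-\frac rd)Q_t$. Let $y$ be the unit vector along the first row of $S_0$.

(a) We have $\|S_t\|_F^2=de^{Q_t+u_t}(1+O(\iota))$, $\;u_0\le u_t\le O(\iota)$ and $1-c_t=O(e^{-H_t}+\iota)$. If $r=d$, then $e^{2M_t}=1+c_t+O(\iota)$.

(b) If $e^{Q_t}\le\theta^{-1/50}$, then $\|S_ty\|^2\ge(1-o(1))\frac\chi2e^{2\chi M_t}$.

(c) If $r=d$ and $s\le t$, then $e^{-Q_t}\|S_ty\|^2\ge e^{-Q_s}\|S_sy\|^2-o(2^\chi)$.

Lemmas B.1 and B.3(a) give $M_t+Q_t=O(\log d)$ and $\|S_t\|_F^2\ge(\frac18-o(1))\|Z_t\|_F^2$. So (R1) holds at $t_*$, and **either $t_*=d^3$ or (R2) fails at $t_*$**. Since $\|Sy\|\le\frac12(\|U\|+\gamma\|V\|)$, Lemma B.1 also gives
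$$w_t\ge(1-o(1))\,e^{-Q_t}\|S_ty\|^2/d.\tag{6}$$

### Omitted proofs of this subsection

**Proof of Lemma B.1.** Put
$$g_A=\frac{\|\Delta W_A\|_F^2}{\|W_A\|_F^2}=\frac{\|\Sigma^{-1/2}\Delta U\|_F^2}{\|W_A\|_F^2}=\tilde O(\theta^2),$$
and define $g_B$ likewise. Split $T=h\Sigma X+T'$. By Lemma A.1(d) and (3),
$$h^2\,\mathbb E\|\Sigma^{1/2}(\gamma X_AU-YV)\|_F^2=q\|W_B\|_F^2(1+\tilde O(w)).$$
Here $\Sigma^{1/2}$ changes only one row, which carries an $O(1/d)$ fraction of the variance. By Lemma A.1(c), $\mathbb E\|T'Z\|_F^2=\tilde O(\theta)(\mu+hw)\|Z\|_F^2$. Applying Cauchy–Schwarz to the cross term gives
$$\mathbb Eg_A=\gamma^2q+\tilde O(\mathcal E),\qquad\mathbb Eg_B=\gamma^{-2}q+\tilde O(\mathcal E),\qquad\mathbb E(g_A+g_B)=\tilde O(q+\theta\mu+\theta hw).\tag{7}$$

By (5), $\Delta\log\|W_A\|_F^2$ equals $\gamma^2q$ plus an $\mathcal E$-error, and similarly for $B$. Hence
$$\Delta\log\gamma=-q\sinh(2\log\gamma)+\xi,\tag{8}$$
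where $\xi$ is an $\mathcal E$-error. The first term multiplies $\log\gamma$ by a factor in $[0,1]$. Unrolling (8) thus gives a sum of the $\xi_s$ with monotone weights in $[0,1]$. By Abel summation,
$$|\log\gamma_t|\le|\log\gamma_0|+2\max_{t'\le t}\Big|\sum_{s<t'}\xi_s\Big|=\tilde O(\theta^{1/8}).$$
Summing the increments of $\log\|W_A\|_F^2$ and $\log\|W_B\|_F^2$, and using (3), proves the second claim.

Finally, $\eta^2\le Nd$ gives $q=O(\eta^2e^{-2Q}/(Nd))=O(e^{-2Q})$. So $e^{2Q_t}=O(1+t)=O(d^3)$. ∎

**Proof of Lemma B.2.** We need a trace inequality of the kind used by Brailovskaya and van Handel (2024). Let $\Xi$ be symmetric, let $G\succeq0$, let $j\ge2$, and let $k_1,\dots,k_j\ge0$ sum to $k$. Then
$$|\operatorname{tr}(\Xi G^{k_1}\cdots\Xi G^{k_j})|\le\|\Xi\|^{j-2}\operatorname{tr}(\Xi^2G^k).\tag{9}$$
To prove it, assume $G\succ0$ and allow complex exponents. By the three-lines theorem, the supremum of the left side over the imaginary parts is log-convex in the real parts. It is therefore largest when one real part is $k$ and the others are zero. There Cauchy–Schwarz bounds it by $\|\Xi\|^{j-2}\|\Xi G^{k/2}\|_F^2$. Continuity handles singular $G$.

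Now let $G=ZZ^\top$, $\;\Phi_k=\operatorname{tr}G^k$ and $\Xi=T+T^\top+T^\top T$, with $k$ constant. After one step, $\Phi_k$ becomes $\operatorname{tr}((I+\Xi)G)^k$. We expand this in powers of $\Xi$.

*First order.* We have
$$T^\top T\preceq(1+\theta^{1/2})h^2X\Sigma^2X+(1+\theta^{-1/2})T'^\top T'.$$
Lemma A.1(d) gives $h^2\mathbb EX\Sigma^2X\preceq(q+\tilde O(\mathcal E'))I$. Since $\Sigma\bar L\succeq\bar L$, Lemma A.1(b,c) yields
$$\mathbb E\Xi\preceq(2\chi\mu+q+\tilde O(\mathcal E'))I-h\bar L.\tag{10}$$

*Higher orders.* Write $\Xi=\Xi_1+\Xi_2$ with $\Xi_1=h(\Sigma X+X\Sigma)$. By Lemma A.1(a,c,d), both $\mathbb E\Xi_2^2$ and $\mathbb E[\|\Xi\|\Xi^2]$ are at most
$$\tilde O(\theta)h\bar L+\tilde O(\mathcal E')I.\tag{11}$$
By (9), this controls every term with at least three factors $\Xi$.

A term with two factors is $\operatorname{tr}(\Xi G^j\Xi G^{k-j})$ with $1\le j<k$. It is a nonnegative quadratic form in $\Xi$, so it is at most twice its value at $\Xi_1$ plus twice its value at $\Xi_2$. The value at $\Xi_2$ is controlled by (9) and (11). In an eigenbasis of $G$, each entry of $\Xi_1$ has second moment $\tilde O(q/d)$. So the value at $\Xi_1$ has mean $\tilde O(q/d)\Phi_j\Phi_{k-j}$.

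The term $-h\bar L$ in (10) absorbs the multiples of $\bar L$ from (11). With $\tilde\Phi_k=e^{-k(2\chi M+Q)}\Phi_k$, we obtain
$$\mathbb E\tilde\Phi_k(t+1)\le(1+\tilde O(\mathcal E'))\tilde\Phi_k(t)+\tilde O(q/d)\sum_{j=1}^{k-1}\tilde\Phi_j(t)\tilde\Phi_{k-j}(t).$$

We show by induction on $k$ that $\sup_t\tilde\Phi_k=\tilde O(d)$ with high probability. This bound holds at $t=0$. Stop the process if a lower moment exceeds its bound. The additive terms then sum to $\tilde O(d)$, and the factors $1+\tilde O(\mathcal E')$ have product $1+o(1)$. The maximal inequality for nonnegative supermartingales proves the claim, at the cost of one logarithm. Taking $k=\lceil100/\epsilon\rceil$ proves the lemma. ∎

**Proof of Lemma B.3.** Since $PL=0$ and $P\Sigma=\Sigma P$,
$$\Delta S=\mu\Sigma S+h\Sigma PXZ+F'Z,\qquad F'=PF+\mu\Sigma P(I_\gamma-I)+(\Delta P)(I+T).\tag{12}$$
We have $\|\Delta P\|=O(g_A+g_B)$, and (8) gives $\|\mathbb E\Delta P\|=\tilde O(\mathcal E')$. Together with (7) and Lemma A.1, this yields
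$$\|\mathbb EF'\|=\tilde O(\mathcal E'),\qquad\|\mathbb EF'^\top F'\|=\tilde O(\theta)(hw+\mu+q).\tag{13}$$

Next we compute the noise in (12). If $x=\Pi x$, then $PX(x,x)=\frac{1+\gamma}2\Pi(X_A-Y)\Pi x$. Apply the moment formulas of Lemma A.1(d) in dimension $r$. For any $v\in\mathbb R^{2d}$, with $v'=v-(Pv,Pv)$, we get
$$h^2\mathbb E\|\Sigma PXv\|^2=\tfrac rdq\|Pv\|^2+\tilde O(q)\big(\theta^{1/10}\|v\|^2+\|v\|\|v'\|\big).\tag{14}$$
When $r=d$, the term with $v'$ can be dropped, because then $PX(v_1,v_2)=(X_A-Y)(\gamma v_1+v_2)/2$.

(a) Let $\bar U=U/\|U\|_F$ and $\bar V=V/\|V\|_F$. We have
$$2(1-c)=\|\Pi(\bar U-\bar V)\|_F^2+\|(I-\Pi)\bar U\|_F^2+\|(I-\Pi)\bar V\|_F^2.$$
So $\|Z-(S,S)\|_F=O(\sqrt{1-c}+\theta^{1/10})\|Z\|_F$. Also $q\sqrt{1-c}=O(\sqrt{\theta q\mu})=O(\mathcal E)$. Summing (14) over the columns of $Z$, and using (13) and (R1), gives
$$\mathbb E\|\Delta S\|_F^2=\big(\tfrac rdq+\tilde O(\mathcal E')\big)\|S\|_F^2.$$
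We also have $\|\Delta S\|_F=\tilde O(\theta)\|S\|_F$ and $\langle S,\Sigma S\rangle=(1+\tilde O(w))\|S\|_F^2$. By Lemma A.1(d) and Minkowski's inequality, $\langle S,h\Sigma PXZ\rangle$ has mean zero and variance $\tilde O(q/d)\|S\|_F^4$. Hence $\Delta\log\|S\|_F^2$ equals $2\mu+\frac rdq$ plus an $\mathcal E'$-error. This proves the formula for $\|S_t\|_F^2$.

By Lemma B.1, it follows that $e^u=\frac14\|\Pi(\bar U+\bar V)\|_F^2+O(\iota)$. Therefore
$$c-O(\iota)\le e^u\le\tfrac{1+c}2+O(\iota),$$
with equality on the right, up to $O(\iota)$, when $r=d$.

If $-\log4\le u\le0$, then $1-e^u\ge-u/2$, and so $\Delta u\ge2h(1-c)-q\ge h(-u-C'\iota)$ for a constant $C'$. If $u>0$, then $\Delta u\ge-q\ge-C'\iota$. Since $u_0\ge-\log4$, induction shows that the positive part of $-u-C'\iota$ shrinks by a factor $1-h$ at each step. This gives $u_t\ge u_0$ and $1-c_t=O(e^{-H_t}+\iota)$.

(b) Put $\varphi=e_1^\top Sy$. By (12), (13) and Lemma A.1(d),
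$$\Delta\varphi=\chi\mu\varphi+\|Z\|\xi$$
for an $\mathcal E'$-error $\xi$. Divide by $\prod_s(1+\chi\mu_s)=(1+\tilde O(\theta))e^{\chi M}$. By Lemma B.2, the resulting weights on $\xi$ are $\tilde O(\theta^{-1/200})e^{Q/2}\le\tilde O(\theta^{-3/200})$. As $\iota=\tilde O(\theta^{1/20})$, the weighted sum is $o(1)$. So $\varphi_t=(1+o(1))\varphi_0e^{\chi M_t}$, where $\varphi_0^2=(1+o(1))\chi/2$.

(c) For $r=d$, equations (12)–(14) give
$$\Delta\|Sy\|^2=2\mu\langle Sy,\Sigma Sy\rangle+(e^q-1)\|Sy\|^2+\|Z\|^2\xi$$
for an $\mathcal E'$-error $\xi$. The first term is nonnegative. By Lemma B.2 and (a), $e^{-Q}\|Z\|^2\le\tilde O(\theta^{-1/100})2^\chi$. So $e^{-Q}\|Sy\|^2$ decreases by at most $\tilde O(\iota\theta^{-1/100})2^\chi=o(2^\chi)$ over any interval. ∎

### B.2 Proof of Theorem 4.3

Every step is contrastive, so $\nu\ge d/(2N^2)$. Let $t\le t_*$ satisfy $\operatorname{cost}_t\le d^{3-\epsilon}4^{-\chi}$. By Cauchy–Schwarz, the steps with $N_s\le d$ contribute at most $\sqrt{2Q_t\operatorname{cost}_t/d}$ to $H_t$. There are at most $\operatorname{cost}_t/d^2\le\sqrt{\operatorname{cost}_t/d}$ other steps, each with $h\le1$. Since $Q_t=O(\log d)$,
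$$H_t=\tilde O(\theta^{1/2}d\,2^{-\chi}).$$

Lemmas B.2 and B.3(a) give $w_s\le\tilde O(\theta^{-1/100})2^\chi/d$ for all $s\le t$. Thus $w_t=\tilde O(\theta^{0.99})$ and $\sum_{s<t}h_sw_s=\tilde O(\theta^{0.49})$, so (R2) holds at $t$. Also $t\le\operatorname{cost}_t<d^3$. Hence $t_*$ lies beyond the budget, and the lemmas apply throughout. In particular, $c_t\ge-O(\iota)$ and $e^{2\chi M_t}=(1+o(1))(1+c_t)^\chi$.

Let $t_0$ be the first time with $H_{t_0}\ge\log^2d$. For $t\le t_0$ we have $Q_t=O(\theta H_t)=o(1)$, and the claim follows from Lemma B.3(b) and (6).

For $t>t_0$, Lemma B.3(a) gives $c_{t_0}=1-O(\iota)$. Parts (b) and (c) then give
$$e^{-Q_t}\|S_ty\|^2\ge(1-o(1))\tfrac\chi22^\chi.$$
The claim follows from (6), since $c_t\le1$. ∎

For constant $\chi$, the same lemmas show that $N=1$ and $\eta=\theta$ give $c=1-o(1)$ after $\lceil d^{1+\epsilon}\log d\rceil$ steps. Indeed, at that time $Q=o(1)$ and $H=\Theta(\log d)$. So alignment alone has nearly linear cost.

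### B.3 Proof of Theorem 4.5

Consider $t\le\min(t_1,t_*)$, and note that $t_1<d^3$. Under batch normalization, $h^2\nu_1=h^2d(1-c)^2/N=O(\theta\mu)$. So $\nu_1$ contributes $o(1)$ to $Q_t$. Lemmas B.1 and B.3(a) give
$$h_t=\Theta(\eta e^{-Q_t}/d),\qquad2M_t=Q_t/2+O(1).$$

(a) Here $\nu_2=0$, so $Q_t=o(1)$, $M_t=O(1)$ and $H_t=\Theta(t\eta/d)=O(d^\kappa\theta^{-1/50})$. By Lemma B.2, $w_t=\tilde O(\theta^{-1/100}/d)$. Since $\kappa<1-2\epsilon$, condition (R2) holds, and so $t_1<t_*$.

At $t_1$ we have $H\to\infty$, so $c=1-o(1)$. Also $\Gamma\ge1/(dw^2)\ge d^{1-\epsilon}$.

(b) Here $h^2\nu_2=\Theta(\eta^2e^{-2Q}/(dN^2))$. Summing gives
$$e^{2Q_t}=\Theta\Big(1+\frac{t\eta^2}{dN^2}\Big).$$
Consequently
$$e^{Q_t}=O(\theta^{-1/100}),\qquad H_t=O(d^\kappa\theta^{-1/100}),\qquad e^{2\chi M_t}=O(\theta^{-\chi/200})=O(d^{1-\kappa}\theta).$$
All three bounds have the exact order if $t=t_1$. By Lemma B.2, $w_t=\tilde O(d^{-\kappa}\theta^{0.99})$ and $\sum_{s<t}h_sw_s=\tilde O(\theta^{0.98})$. So (R2) holds and $t_1<t_*$.

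At $t_1$ we again have $H\to\infty$, so $c=1-o(1)$. Lemma B.3(b) and (6) give
$$w=\Omega(e^{2\chi M-Q}/d)=\Omega(d^{-\kappa}\theta^{1.01}).$$
Hence $\Gamma\le1/w\le d^{\kappa+2\epsilon}$. ∎

## C Proof of Theorem 4.4

Put $D=U-V$. We follow the run for the stated number of steps, with the skipping rule of Lemma A.1. We stop if one of the following fails:
$$\|Z\|\le C_1,\qquad C_1^{-1}\le x_p\le C_1,\qquad c\ge-\tfrac12,\qquad M\le\log d,\qquad\|W_A\|_F^2,\|W_B\|_F^2\in d(1\pm\theta^{1/2}).\tag{15}$$
The numbers $x_1,\dots,x_d$ are defined below, and $C_1$ will depend only on $\chi$. Until we stop, $w=O(1/d)$, $H=O(d)$ and $h=\Theta(\theta)$. The constants in the last relation depend only on $K$. All statements below hold with high probability, up to and including the stopping time.

*The noise is small.* We have $q=O(\theta\mu+\theta h/d)$, so $Q=\tilde O(\theta)$. By (7) and Markov's inequality, $\sum(g_A+g_B)=\tilde O(\theta)$. By (5), the last condition in (15) does not fail. Also $\sum\|\Delta P\|=o(1)$ and $\sum\mu|\gamma-1|=o(1)$.

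*The encoders align.* By (F1), (F2) and $N/d\to\infty$, we have $\|L-\bar L\|+\|X\|=o(1)$ at every step. Lemma A.1(b) gives $\|F\|=o(h)$. So (1) yields $\Delta D=-h(1+c)\Sigma D+o(h)$, and
$$\|D_t\|\le e^{-H_t/2}\|D_0\|+o(1).\tag{16}$$

*The matrix $SS^\top$ stays nearly diagonal.* Both $U$ and $V$ equal $S+O(\|D\|)+o(1)$. Hence $d\Psi=SS^\top+O(\|D\|)+o(1)$. Substituting Lemma A.2 into (12) gives
$$\Delta S=\Sigma\Big(\lambda I-\frac hd\operatorname{diag}(SS^\top)\Big)S+P(T-\mathbb ET)Z+O\Big(\frac hd\|\operatorname{off}(SS^\top)\|\Big)+E'.$$
Here $\lambda=\mu+O(h/d)$ is a predictable scalar, and $\sum\|E'\|=o(1)$ by (16) and the bounds above.

Define the diagonal matrices and the numbers
$$\Lambda_t=\prod_{s<t}\Big[I+\Sigma\Big(\lambda_sI-\frac{h_s}d\operatorname{diag}(S_sS_s^\top)\Big)\Big],\qquad x_p=\tfrac12\Sigma_{pp}\Lambda_{pp}^2.$$
The martingale $\sum_s\Lambda_{s+1}^{-1}P(T-\mathbb ET)Z$ has increments of norm $\tilde O(\theta)$. Since $PL=0$, both of its quadratic variations are $\tilde O(\sum(q+\theta hw))=\tilde O(\theta)$. Its rows lie in the row space of $Z_0$, which has dimension at most $2d$. By (F3), its norm stays $o(1)$.

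Put $R_t=\Lambda_t^{-1}S_t-S_0$. By (F2) and $m/d\to\infty$, we have $S_0S_0^\top=\Sigma/2+o(1)$. Therefore $\|\operatorname{off}(S_tS_t^\top)\|=O(\|R_t\|)+o(1)$, and
$$\|R_t\|\le o(1)+O(1)\sum_{s<t}\frac{h_s}d\|R_s\|.$$
Gronwall's inequality gives $\|R_t\|=o(1)$. Thus $SS^\top=\operatorname{diag}(x_p)+o(1)$, and uniformly in $p$,
$$\frac1{\Sigma_{pp}}\log\frac{2x_p(t)}{\Sigma_{pp}}=2\sum_{s<t}\Big(\lambda_s-\frac{h_s}dx_p(s)\Big)+o(1).\tag{17}$$

*The diagonal balances.* Subtract (17) for two indices $p\ge2$ and apply Gronwall's inequality. This gives $x_p=x_2+o(1)$ for all $p\ge2$. Hence
$$x_2=\|S\|_F^2/d+o(1)=\tfrac{1+c}2+o(1).$$
Equation (17) with $p=2$ also shows that $M=O(1)$.

Until $H$ first exceeds $\log d$, equation (17) gives $2x_2=e^{2M}+o(1)$ and $x_1=\frac\chi2(2x_2)^\chi+o(1)$. In particular, $c\ge-o(1)$ in this period. Afterwards, (16) gives $c=1-o(1)$ and $x_2=1+o(1)$. Subtracting (17) for $p=1$ and $p=2$ then yields
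$$\log x_1(t)=\log(\chi2^{\chi-1})-2\chi\sum_{s<t}\frac{h_s}d(x_1(s)-1)+o(1).$$
By Gronwall's inequality, $x_1(t)=x(H_t/d)+o(1)$ in this second period, where
$$\dot x=-2\chi x(x-1),\qquad x(0)=\chi2^{\chi-1}.$$
This solution is nonincreasing and tends to $1$.

Thus every $x_p$ stays in $[\frac12-o(1),\chi2^{\chi-1}+o(1)]$. With (16), this bounds $\|Z\|$ in terms of $\chi$ alone. So no condition in (15) fails if $C_1$ is large enough.

At the final step, $H/d=\Theta(C_\delta)$, and both $UU^\top$ and $VV^\top$ equal $I+(x_1-1)e_1e_1^\top+o(1)$. Therefore $c=1-o(1)$ and $\Gamma\ge(1-o(1))d/x_1^2$. The latter is at least $(1-\delta)d$ for large $C_\delta$. ∎
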